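# Polynomial Adaptation to Bounded-Memory Environments in $k$-Transducer Live Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controllers that play a parity game against an unknown transducer with at most $k$ states, which they can observe but cannot reset. Raju, Ehlers and Topcu showed that a winning controller exists whenever the game is $k$-transducer live, meaning that no experiment can make winning impossible. Their controller tries all transducers in turn, and their bound on its adaptation time is exponential in $k$. We prove that in every $k$-transducer live game, a deterministic controller settles on a winning periodic behavior within a number of rounds polynomial in $k$ and the size of the game. It runs in polynomial space. It runs in polynomial time when supplied with certain words that depend only on $k$, and random words suffice with high probability. For unary $k$, we obtain that deciding whether a deadline can be met in a live reachability game is PSPACE-complete, and that synthesis against environments that only eventually follow a $k$-state transducer is co-NP-complete for arbitrary parity games. Without liveness, exponentially many rounds can be necessary.

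## 1 Introduction

In reactive synthesis, a specification is turned into a game between a system and its environment, and a controller is a winning strategy for the system. Many natural specifications have no such strategy, because an arbitrary environment can obstruct the system forever. Consider a robot that shares a few corridors with a person. If the person counters each of its moves, the robot never gets through. If the person follows a simple routine, the robot can experiment, discover the routine and plan around it.

Kupferman, Lustig, Vardi and Yannakakis [8] formalized simple environments as transducers with at most $k$ states. Raju, Ehlers and Topcu [11] proved that synthesis against these environments is PSPACE-hard, and traced the difficulty to experiments that do irreparable damage. They introduced *$k$-transducer liveness*, which excludes such experiments. They showed that this property is co-NP-complete and that the system wins every game that has it. Their controller, however, enumerates all $k$-state transducers, and its bound on the number of rounds is exponential in $k$. They left two problems for future work: to find controllers that adapt quickly, and to handle environments that follow a transducer only from some unknown time on.

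We address both. Our main result is that **liveness alone guarantees adaptation in polynomially many rounds** (Theorem 1). The bound is polynomial in $k$ and the size of the explicitly given game. It holds in the worst case and assumes neither resets nor strong connectivity of the environment. With random bits or polynomial advice, the controller's computation is polynomial too. The degree of the polynomial is very large, and we have not tried to reduce it.

It follows that an optimally fast controller for a live reachability game can run in polynomial space (Theorem 2). For the second problem, we show that synthesis against eventually bounded environments is co-NP-complete (Theorem 3). We also give games that the system wins against all such environments, but only in exponentially many rounds (Theorem 4). So liveness cannot be dropped from the main result.

The natural approach is to learn a model of the environment, plan against it and refine it when the plan fails. The obstacle is that the model may admit no winning plan. Liveness then shows that the model is wrong, but does not show where. It promises a plan only for transducers that can lead the game to its current vertex, and fitting a $k$-state automaton to given observations is NP-hard in general [6]. One can search for the error by replaying parts of the history. But this multiplies the length of the history, and it may be necessary for every new model.

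Our main idea is that a model without a winning plan certifies a *shortage of memory*. If such a model has $r$ states and passes a short test, then every transducer that explains the history has more than $k-r-O(\log(nk))$ states, where $n$ is the number of vertices. Otherwise the model could be grafted onto that transducer, contradicting liveness. The test also forces the environment through $r$ distinct states. We show that the environment then has too little room to keep all these states hidden from a later model. By repeating such tests between experiments, the controller ensures that the error in a losing model can be exposed by an experiment with a constant number of short pieces.

Several ingredients come from earlier work. Our learner is a variant of that of Rivest and Schapire [12], who run one copy of Angluin's algorithm [1] for each outcome of a homing word. It processes counterexamples as in [9]. Their setting has a teacher who refutes every wrong model, which is exactly what we lack. Confirming a periodic plan by repeating its loop comes from black box checking [10]. Universal words underlie the checking sequences of Yannakakis and Lee [14], and our count of extra states follows Vasilevskii [13] and Chow [3].

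Fortnow and Whang [4] obtained polynomial convergence against finite automata in matching pennies, and Freund et al. [5] studied other repeated matrix games and adversaries. In matching pennies every model can be beaten, so the obstacle above does not arise. More recent work considers opponents drawn from an explicit list of strategies [2] and asymptotic adaptation in GR(1) games [7]. We know of no earlier subexponential bound for $k$-transducer live games.

Section 2 fixes notation. Section 3 describes the learner and the memory certificates, and Section 4 uses them to build the controller. Section 5 treats eventually bounded environments, and Section 6 concludes.

## 2 Preliminaries

**Definition 1 (Parity game).** A game $G=\langle V,\Sigma,\Gamma,E,\iota,F\rangle$ has vertices $V=V_1\uplus V_2$, an initial vertex $\iota\in V_1$ and a coloring $F:V\to\{0,\dots,2|V|\}$. The function $E$ maps $V_1\times\Sigma$ to $V_2$ and $V_2\times\Gamma$ to $V_1$. In a *round* starting at $v\in V_1$, the environment picks $a\in\Sigma$, and the system sees $a$ and picks $b\in\Gamma$. The next round starts at $E(E(v,a),b)$. A play is *winning* if the largest color seen infinitely often is even.

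We treat a reachability game as the parity game in which targets lead to a winning sink and all vertices outside the sink have color 1.

**Definition 2 (Transducer).** A transducer $T$ has a finite state set $M$, an initial state $s$, transitions $\eta:M\times\Gamma\to M$ and labels $L:M\to\Sigma$. In state $m$ it plays $L(m)$. We write $m\cdot w$ for the state reached on $w$, and $|T|=|M|$. It is a *$k$-transducer* if $|T|\le k$.

A *trace* is a sequence $a_0b_1a_1\dots b_ja_j$, with *input word* $b_1\dots b_j$. A state $m$ *produces* it if $a_i=L(m\cdot b_1\dots b_i)$ for all $i$. A transducer *agrees* with a finite or infinite play if, from its initial state, it makes the environment's moves in that play.

**Definition 3 ($k$-transducer liveness [11]).** A game is *$k$-transducer live*, or *$k$-live*, if every finite sequence of rounds that agrees with some $k$-transducer extends to a winning play that agrees with some $k$-transducer.

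The graph $G\times T$ has *positions* $(v,m)\in V_1\times M$ and initial position $(\iota,s)$. The letter $b$ leads from $(v,m)$ to $(E(E(v,L(m)),b),\,m\cdot b)$. A position is *winning* if some infinite path from it is winning, and *losing* otherwise. Successors of losing positions are losing. From a winning position one can compute in polynomial time a winning *lasso* $xy^\omega$, where $x$ and $xy$ lead to the same position and $|xy|\le|V||T|$.

The next fact is contained in the proof of Theorem 2 of [11].

**Lemma 1.** *If $G$ is $k$-live and $T$ is a $k$-transducer, then every reachable position of $G\times T$ is winning.*

*Proof.* Take a finite play that agrees with $T$ and leads to a losing position. Extend it, in agreement with $T$, so that as few $k$-transducers as possible agree with it. By minimality, all remaining transducers respond like $T$ from then on. The position is still losing, which contradicts Definition 3. ∎

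Throughout, $n=|V|$ and $N=n+k+|\Sigma|+|\Gamma|$. "Polynomial" means polynomial in $N$, and $k$ is unary in decision problems. We assume $|\Gamma|\ge2$, as otherwise the system has no choices, and put
$$\ell=\lceil\log_{|\Gamma|}(nk)\rceil .$$
The set $\Gamma^{\le\ell}$ of words of length at most $\ell$ has polynomial size.

A controller *commits* to a word $y$ if it plays $y^\omega$ from then on.

**Problem Statement 1.** Given a $k$-live game, construct a controller that, against every $k$-transducer, commits after few rounds and wins the resulting play.

We use two combinatorial tools. The first is the pigeonhole principle in the following form.

> **(P)** If $f$ maps a set of size at most $k$ to itself, then $f^k(m)$ is one of $m,f(m),\dots,f^{k-1}(m)$, and it lies on a cycle of $f$.

For the second, call a word over $\{1,\dots,d\}$ *universal* if, in its run on any complete deterministic automaton with at most $k$ states, from any start state, there is a state in which each of the $d$ letters is read at least once.

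**Lemma 2.** *For every integer $\kappa\ge0$, a random word of length $d(3k^2d+\kappa)$ fails to be universal with probability at most $\exp(-d-\kappa)$.*

*Proof.* A failure is witnessed by an automaton on $\{1,\dots,k\}$ with start state 1, together with one letter for each state that is never read there. There are $k^{kd}d^k$ candidates. Each is a witness with probability $(1-1/d)^{d(3k^2d+\kappa)}\le\exp(-3k^2d-\kappa)$. Apply the union bound. ∎

Fix a universal word $w_d$ of length $3k^2d^2$ for each $d$. To play $d$ given words *in universal order* is to concatenate them as $w_d$ prescribes. For any $k$-transducer, there is then one state from which every one of the given words is played.

## 3 Learning from a single play

In this section and the next, $T$ is the unknown $k$-transducer. *Time $t$* is the moment after $t$ rounds, and $(v_t,m_t)$ is the position at that time. The label $L(m_t)$ counts as observed at time $t$.

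### 3.1 The learner

We use the learner in two ways, so we describe it for an alphabet $\Delta\supseteq\Gamma$ with $|\Delta|\le|\Gamma|+1$ and a fixed word $R\in\Delta^*$. A letter of $\Delta$ is a procedure that plays one or more rounds. Its trace and final state depend only on the state of $T$ in which it starts. A letter of $\Gamma$ plays one round. The *outputs* of a word $w$ from $m$ are the traces of its letters. We write $\mathrm{out}(m,w)$ for the last one, and $\mathrm{out}(m,\varepsilon)=L(m)$.

**Tables.** The learner keeps a word $h$, initially empty. The *outcome* of playing $h$ consists of the initial label and the outputs. For each outcome seen, there is a table $(U,C,f)$.

- $U$ is a prefix-closed set of words, initially $\{\varepsilon\}$.
- $C$ is a set of nonempty words, closed under nonempty suffixes, initially $\Delta$.
- The *entries* are the words in $(U\cup U\Delta)(C\cup\{\varepsilon\})$. The value $f(w)$ of an entry is recorded once, as the value $\mathrm{out}(q,w)$ observed from some state $q$ directly after $h$ had this outcome.

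Different entries may have been observed from different states $q$. The *row* of $w\in U\cup U\Delta$ consists of the last label of $f(w)$ and the values $f(wc)$ for $c\in C$. Whenever all entries are recorded, $|U|\le k$, and some word of $U\Delta$ has a row that does not occur in $U$, that word is added to $U$. Thus the rows of $U$ are distinct. The table is *overfull* if $|U|=k+1$. Otherwise it is *incomplete* if some entry is unrecorded, and *closed* if none is.

**Hypotheses.** A closed table defines a *hypothesis* $\widehat H$ with state set $U$ and initial state $g_0=\varepsilon$. The label of $u$ is the last label of $f(u)$. On $\delta\in\Delta$, the state $u$ outputs $f(u\delta)$ and moves to the state with the row of $u\delta$. Every output therefore ends with the label of its target. The label of $g_0$ is the last label of the table's outcome.

We have $g_0\cdot u=u$. By induction on $|c|$, the last output of $c\in C$ from $u$ is $f(uc)$. Hence any two states differ in their labels or in the outputs of some word, which can be taken of length at most $k$. Fix such a word for each pair. These words and $\varepsilon$ are the *separating words*. Let $H$ be the $k$-transducer formed by the labels and $\Gamma$-transitions of $\widehat H$.

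**Sessions.** The learner acts in sessions of four steps.

1. Play $h$ and look up the table of its outcome, creating it if necessary. Let $v$ be the current vertex.
2. Choose a word $z$. If the table is incomplete, take an unrecorded entry. If it is closed and $(v,g_0)$ is winning in $G\times H$, compute a winning lasso $xy^\omega$ and take the *plan* $z=xy^k$. In all other cases the session is *free*, and $z$ is supplied by the calling procedure.
3. Play $z$. If $z$ is a plan and its outputs are as $\widehat H$ predicts, commit to $y$. Otherwise play $R$.
4. Apply the first of the following updates that fits, if any.
   - *Conflict:* a prefix $e$ of $z$ is a recorded entry, and its observed value differs from $f(e)$. Replace $h$ by $heR$ and discard all tables.
   - The table is incomplete. Record the value of $z$.
   - *Counterexample:* the table is closed, and the last output of a prefix $e$ of $z$ was mispredicted. Add the nonempty suffixes of $e$ to $C$ and record the value of $e$.

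A session that makes an update is *productive*. A session that is not free either commits or is productive.

**Lemma 3.**

1. *If the learner commits, the play is winning.*
2. *No state $q$ of $T$ satisfies $\mathrm{out}(q,w)=f(w)$ for all recorded entries $w$ of an overfull table.*
3. *There are at most $k-1$ conflicts, $k^2$ tables and $k^3$ counterexamples. If the supplied words have length at most $\mu$, then $|h|$, the number and length of entries, and the number of productive sessions are polynomial in $N+\mu+|R|$.*

*Proof.* (1) Each of the $k$ copies of $y$ had the trace of the lasso's loop. By (P), every later copy starts in a state from which one of these copies started. So the play follows the lasso forever.

(2) Two of the $k+1$ words in $U$ lead from $q$ to the same state, and their rows would be equal.

(3) A conflict exhibits two states that have the same outcome on $h$ and different outcomes on $he$. It thus strictly refines the partition of $M$ by outcomes, which can happen at most $k-1$ times. For each $h$ there are at most $k$ tables.

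After a counterexample $e$, the set $U$ grows before the table is closed again. Otherwise the hypothesis would be unchanged, yet would now output $f(e)$ on $e$, since $e\in C$. So each table receives at most $k$ counterexamples. Plans have length at most $(k+1)nk$, and words in $U$ have length at most $k$. The remaining bounds follow. ∎

### 3.2 What a losing hypothesis certifies

With enough spare states, a transducer can switch to a different behavior at the current vertex.

**Lemma 4.** *Let $T'$ be a $k$-transducer and $H$ a transducer. Let $G$ be $k'$-live, where $k'\ge|T'|+|H|+\ell$. Suppose that $(v,p)$ is reachable in $G\times T'$, and that $p$ and a state $g$ of $H$ produce the same trace on every word in $\Gamma^\ell$. Then $(v,g)$ is winning in $G\times H$.*

*Proof.* A shortest input word $\pi$ leading to $(v,p)$ has length less than $nk\le|\Gamma|^\ell$. So some $x=x_1\dots x_\ell\in\Gamma^\ell$ is not a factor of $\pi$.

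Build $T''$ from disjoint copies of $T'$ and $H$, with the initial state of $T'$. Put $p_0=p$. For $0<i<\ell$, add a state $p_i$ with the label and outgoing transitions that $p\cdot x_1\dots x_i$ has in $T'$. Then, for $0<i<\ell$, redirect the $x_i$-transition of $p_{i-1}$ to $p_i$.

The $x_\ell$-transition of $p_{\ell-1}$ can be used only at the end of an occurrence of $x$. So it is not used on $\pi$, and we may choose its target later. On $\pi$, the transducer $T''$ imitates $T'$ and ends in some $p_i$ that is $p$ or a copy of $p$. Put $y=x_{i+1}\dots x_\ell$, and direct the remaining transition to the state $g\cdot y$ of $H$.

While reading $y$ from $p_i$, the transducer $T''$ makes the same moves as $p$ in $T'$, and hence as $g$ in $H$. So the position to which $y$ leads from $(v,g)$ in $G\times H$ is reachable in $G\times T''$. As $|T''|\le k'$, it is winning by Lemma 1. Therefore $(v,g)$ is winning. ∎

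The procedure **Explore** runs a fresh learner with $\Delta=\Gamma$ and $R=\varepsilon$. It supplies words to free sessions as follows.

- *The table is overfull.* Go through the recorded entries of all tables in universal order, one per session. Start this order afresh after every productive session.
- *The table is closed*, so that $(v,g_0)$ is losing. Choose a shortest word $z_0$ from $g_0$ to a state $g$ in a bottom strongly connected component of $H$. Let $r$ be the size of that component, and choose a shortest word $u$ from $g$ to each of its states. Take all words $uw$ with $w$ a separating word, and all words in $\Gamma^\ell$. Extend each by a shortest word back to $g$, and call the results *loops*. Supply $z_0$ followed by the loops in universal order. If all outputs are as predicted, **return $r$**.

**Lemma 5.** *Whenever it is called, Explore commits or returns within polynomially many rounds. If $G$ is $k$-live and the call returns $r$ at time $t$, then:*

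**(a)** *every run of a $k$-transducer that produces the trace of the call visits at least $r$ distinct states;*

**(b)** *every transducer that agrees with the whole play up to time $t$ has more than $k-r-\ell$ states.*

*Proof.* Counterexamples arise only from plans and from words supplied for closed tables. These have polynomial length, so the count in Lemma 3(3) gives polynomially many productive sessions, and all sessions have polynomial length. Every other session that does not end the call has an overfull table. If such sessions completed a universal order, one state would start a session for every recorded entry. These sessions have the same table and the same state after $h$, so one of them has a conflict by Lemma 3(2). This proves the bound.

Now let a $k$-transducer $T'$ produce the trace of a returning call. By universality, there is a state $p$ of $T'$ from which every loop is played. It has the label of $g$, and the outputs of $g$ on every loop. So the $r$ states $p\cdot u$ are distinct, which proves (a).

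For (b), suppose that $T'$ agrees with the whole play and $|T'|\le k-r-\ell$. Let $v'$ be the vertex at the start of a loop played from $p$. Then $(v',p)$ is reachable in $G\times T'$. The position $(v',g)$ is losing, since it is reachable from $(v,g_0)$ in $G\times H$. This contradicts Lemma 4, applied to the component of $g$. ∎

This already solves the problem when liveness holds with room to spare.

**Corollary 1.** *If $G$ is $(2k+\ell)$-live, one call of Explore commits and wins against every $k$-transducer.*

*Proof.* If it returned, the argument for (b), with $T'=T$ and $k'=2k+\ell$, would give a contradiction. ∎

## 4 Polynomial adaptation under $k$-transducer liveness

Now let $G$ be $k$-live. The controller runs a second learner, the *main learner*, which uses Explore through one extra letter. If either learner commits, the controller commits.

### 4.1 The extra letter

The controller stores a set of traces called *branches*, initially empty. The letter $\rho$ is executed by applying the following rules to the trace observed since this execution began.

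- If the trace is a proper prefix of a branch, play the next input of that branch.
- If it is a branch, stop.
- Otherwise call Explore. When the call returns $r$, store the whole trace of this execution as a new branch of *weight* $r$, and stop.

Any two branches first differ in a label. Hence the rules are unambiguous, a state produces at most one branch, and $\rho$ follows that branch if there is one. A new branch is created only from a state that produces no older one. So there are at most $k$ branches. Each exceeds the length of the longest older one by at most one call of Explore, so all have polynomial length. Lemma 5(a) holds for every branch and its weight, and Lemma 5(b) holds from the time the branch is stored.

For the analysis, define the action of $\rho$ on $m\in M$ by the branch that $m$ eventually receives, and arbitrarily if it receives none. Every completed execution agrees with this definition, so $\rho$ is a letter in the sense of Section 3.1. The main learner uses
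$$\Delta=\Gamma\cup\{\rho\},\qquad R=\rho^k .$$
From (P) we get the following.

> **(R)** If an execution of $R$ ends at time $\tau$, then $m_\tau$ produces a branch stored by time $\tau$ and lies on a cycle of $\rho$. For every $m$ on that cycle, $m_\tau=m\cdot\rho^iR$ for some $0\le i<k$.

### 4.2 Tests and sweeps

The controller maintains two growing sets $B\subseteq D$ of words over $\Delta$. Both are closed under taking factors, so both contain $\varepsilon$. The set $B$ consists of the factors of:

- the words in $\Gamma^\ell$ and the word $R$;
- the input words of all branches;
- the words in $U$ and the separating words, for all hypotheses of the main learner so far.

Put $Y=BBBDB$. A *test* is a word in
$$Y\,R\,Y\,R\,Y\,R\,Y ,$$
together with its decomposition. Free sessions will receive prefixes of tests.

To define $D$, we split each plan and each recorded entry of the main learner into *fragments*. A plan is a single fragment. An entry has the form $wc$, where $|w|\le k+1$ and $c$ is empty, a letter, a factor of a plan, or a factor of a test. In the last case, cut it at those displayed copies of $R$ that lie wholly inside $c$. In the other cases, do not cut it. This writes every entry as $d_1Rd_2\cdots Rd_j$ with $j\le4$ fragments $d_i$.

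The set $D$ consists of $B$ and all factors of all fragments so far, including those from discarded tables. Since $D\subseteq Y$, every recorded entry is a prefix of a test.

Write the set of tests as $A_1\cdots A_{23}$, where each $A_i$ is $B$, $D$ or $\{R\}$. A *$j$-tuple* is an element $(\alpha_1,\dots,\alpha_j)$ of $A_1\times\dots\times A_j$. To execute it is to play $h\,\alpha_1\cdots\alpha_j\,R$. We need to execute all tests from one state, while controlling where previously unvisited states can appear.

**Lemma 6.** *Given $h$, $B$, $D$ and the universal words, one can construct in time polynomial in $N$ and the total size of $D$ a list of tuples, called a* sweep, *whose execution from any state of $T$ has two properties.*

1. *There is one state from which every $23$-tuple is executed.*
2. *In each tuple $(\alpha_1,\dots,\alpha_j)$, the word $\alpha_1\cdots\alpha_{j-1}$ enters only states that were visited earlier.*

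*Proof.* We construct lists $\mathcal S_j$ that satisfy (2), and (1) for $j$-tuples. The list $\mathcal S_0$ consists of the empty tuple.

For each place $i$ of $\mathcal S_{j-1}$ that holds a $(j-1)$-tuple, and each $\alpha\in A_j$, form a *block*. It consists of $k$ copies of $\mathcal S_{j-1}$, then the first $i-1$ tuples of $\mathcal S_{j-1}$, and then its $i$th tuple extended by $\alpha$. Let $\mathcal S_j$ consist of these blocks in universal order.

Some state starts every block. Let $m$ be the state reached from it after $k$ copies of $\mathcal S_{j-1}$. By induction, $\mathcal S_{j-1}$ started in $m$ executes all $(j-1)$-tuples from one state. The blocks execute all their extensions from that same state. This gives (1).

Property (2) holds by induction for all tuples of a block but the last. By (P), the $k$ copies end in a state from which one of these copies started. The rest of the block therefore retraces an earlier run until $\alpha$ begins. This gives (2) for the last tuple.

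Finally, $|\mathcal S_j|\le(k+1)|\mathcal S_{j-1}||w_d|$ with $d\le|\mathcal S_{j-1}||D|$. The number of levels is constant, so the sweep $\mathcal S_{23}$ has polynomial size. ∎

### 4.3 The controller

The controller first plays $R$. It then constructs a sweep and runs one session of the main learner for each tuple, supplying $\alpha_1\cdots\alpha_j$ if the session is free. After any session that is productive or stores a new branch, it *abandons* the sweep, updates $B$ and $D$, and starts a new sweep.

**Theorem 1.** *There is a polynomial $P$ such that, in every $k$-live parity game and against every $k$-transducer, this deterministic controller commits within $P(N)$ rounds and wins. In a reachability game, it visits a target within $P(N)$ rounds. It can be implemented in polynomial space. If the words $w_1,\dots,w_{P(N)}$ are supplied, its total computation up to the commitment takes polynomial time.*

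*Proof.* We prove three claims.

**Claim 1.** The total size of $D$, the length of each sweep in rounds, and the number of abandoned sweeps are polynomially bounded.

*Proof of Claim 1.* Let $\Lambda\ge k+1$ be a polynomial bound on the lengths of plans and of words in $B$. Fragments that do not come from tests have length at most $2\Lambda$.

Suppose that a test was formed when all words in $D$ had length at most $\lambda$. A fragment derived from it contains at most a prefix of length $k+1$, two partial copies of $R$, and one word of $Y$. Since $Y$ has only one factor $D$, the fragment has length at most $\lambda+7\Lambda$. By induction, after $j$ counterexamples all words in $D$ have length at most $(7j+2)\Lambda$.

By Lemma 3, $j\le k^3$, whatever the lengths of the counterexamples. So tests have polynomial length. Lemma 3 now bounds the numbers of productive sessions, entries, plans and hypotheses. There are at most $k$ branches. This bounds $D$ and the number of abandoned sweeps, and Lemma 6 bounds each sweep. ∎

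Call a time a *cut point* if it ends one of the following copies of $R$: the initial one, one that closes a session, one appended to $h$ after a conflict, or one displayed in the decomposition of an entry or a test. This includes entries played as part of $h$.

**Claim 2.** Consider the play at the end of any session, with the updated sets $B$ and $D$.

1. Between consecutive cut points, the play is the execution of a word in $YR$.
2. If a state is visited for the first time at time $t$, then the play from $t$ to the first cut point $\tau\ge t$ is the execution of a word in $BD\cup BDR$.

*Proof of Claim 2.* Part (1) holds by construction, because $D\subseteq Y$ and omitted components of a test can be taken to be empty.

Part (2) is clear for $t=0$. For $t>0$, round $t$ belongs to the execution of some letter of $\Delta$. The rest of this execution is empty or a suffix of the input word of a branch, so it lies in $B$. By Lemma 6(2), the letter belongs to a copy of $R$ that ends in a cut point, to a fragment, or to the last component of a tuple. The rest of that word lies in $D$. In the first case it ends at the next cut point. Otherwise it is followed by a copy of $R$ that does. ∎

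**Claim 3.** Every sweep is abandoned or ends in a commitment.

*Proof of Claim 3.* Suppose that a sweep runs to its end without either event. All its sessions are free, and $h$, $B$, $D$, the tables and the branches stay fixed. By Lemma 6, all tests are played from one state $q$, directly after $h$ and with the same table. This table is not overfull, since Lemma 3(2) would give a conflict. So it is closed. Let $\widehat H$ be its hypothesis and $r=|U|$. The states $q$ and $g_0$ have the same label and the same outputs on every test.

Let $\tau^*$ be the time just after $h$ in one of these sessions. It is a cut point, $m_{\tau^*}=q$, and, since the session is free,
$$(v_{\tau^*},g_0)\text{ is losing in }G\times H.\tag{1}$$
We will contradict (1) by building a $k$-transducer that reaches this position.

*Step 1: relating $T$ to $H$.* Call a word *checked* if it lies in $(YR)^jBBBD$ for some $0\le j\le3$. A checked word followed by a word of $B$ is a prefix of a test. Put
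$$K=\{q\cdot x: x\text{ checked}\},\qquad \varphi(q\cdot x)=g_0\cdot x .$$
For checked $x$, the states $q\cdot x$ and $g_0\cdot x$ have the same label and the same outputs on all of $B$. As $B$ contains the separating words, $\varphi$ is well defined on $K$. In particular, $|q\cdot U|=r$.

Let $u\in U$ and $m=q\cdot u$. Since $\Gamma\subseteq B$, the outputs of $\widehat H$ from $u$ on letters of $\Gamma$ are the corresponding traces of $H$. Since $\rho\in B$, its output from $u$ on $\rho$ is the branch of $m$. The input word $c$ of this branch is in $B$, so $H$ produces the branch from $u$. Moreover, $uc$ and $u\rho$ are checked and lead from $q$ to the same state, so $u\cdot c=u\cdot\rho$ in $\widehat H$. Thus, on any word over $\Delta$, the outputs of $\widehat H$ join to a trace that $H$ produces between the same two states.

Say that $H$ *tracks* $[t,t']$ if $m_t,m_{t'}\in K$ and $H$, started in $\varphi(m_t)$, produces the play from $t$ to $t'$ and ends in $\varphi(m_{t'})$. Adjacent tracked intervals can be joined. We have shown:

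> **(A)** If $x$ and $xw$ are checked, $m_t=q\cdot x$, and the play from $t$ to $t'$ is the execution of $w$, then $H$ tracks $[t,t']$.

*Step 2: two facts about the number of states.*

> **(B)** If $\varepsilon\in X$ and all words of $X\Gamma^{\le\ell}$ are checked, then $|q\cdot X\Gamma^{\le\ell}|\ge|q\cdot X|+\ell$.

Otherwise $q\cdot X\Gamma^{\le i}=q\cdot X\Gamma^{\le i+1}$ for some $i<\ell$. This set contains $q$ and is closed under $\Gamma$, and $\varphi$ preserves labels and $\Gamma$-transitions on it. So $q$ and $g_0$ produce the same traces. By Lemma 1, $(v_{\tau^*},q)$ is winning, which contradicts (1).

> **(C)** Let $t$ be the first time at which $T$ is in a set $Z\subseteq K$, and let $H$ track $[t,t']$. Then some transducer with at most $k-|Z|+r$ states agrees with the play up to $t'$ and is then in the state $\varphi(m_{t'})$ of a copy of $H$.

To see this, keep the states $m_0,\dots,m_{t-1}$ of $T$, none of which is in $Z$, and add a copy of $H$. Redirect transitions into $m_t$ to $\varphi(m_t)$, and redirect transitions into other deleted states arbitrarily. If $t=0$, start in $\varphi(m_0)$.

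*Step 3: tracking the play.* Put $Z_0=q\cdot U\Gamma^{\le\ell}$. By (B), $|Z_0|\ge r+\ell$. Let $t$ be the first time at which $T$ is in $Z_0$. Since $q\in Z_0$, we have $t\le\tau^*$. Let $\tau_1<\dots<\tau_J=\tau^*$ be the cut points in $[t,\tau^*]$. We prove by induction on $j$ that
$$H\text{ tracks }[t,\tau_1],\,[\tau_1,\tau_2],\dots,[\tau_{j-1},\tau_j],\quad\text{and}\quad m_{\tau_j}\in q\cdot YR.\tag{2}$$

For $j=1$, write $m_t=q\cdot x$ with $x\in BB$, and take $w\in BD\cup BDR$ from Claim 2(2). Both $x$ and $xw$ are checked, so (A) applies. If $w\in BDR$, then $xw\in YR$. If $w\in BD$, then (R) gives $m_{\tau_1}=q\cdot xw\rho^iR$ with $xw\rho^i\in Y$.

Assume (2) for some $j<J$. By Claim 2(1) and (A), $H$ tracks $[\tau_j,\tau_{j+1}]$, and the state $p=m_{\tau_{j+1}}$ equals $q\cdot\beta$ for some $\beta\in(YR)^2$. It remains to reach $p$ by a word in $YR$. By (R), $p$ produces a branch stored by time $\tau_{j+1}$. Let $c$ be its input word and $r'$ its weight.

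Suppose first that the run of $c$ from $p$ meets $q\cdot U$, say $c=c'c''$ and $p\cdot c'=q\cdot u$. Then $q\cdot uc''=p\cdot\rho$ lies on the $\rho$-cycle of $p$. By (R), $p=q\cdot uc''\rho^iR$ for some $i<k$. As $uc''\rho^i\in Y$, this proves (2) for $j+1$.

We show that the run cannot avoid $q\cdot U$. Suppose it does, and put
$$X=U\cup\{\beta c':c'\text{ a prefix of }c\},\qquad Z=q\cdot X\Gamma^{\le\ell}\supseteq Z_0 .$$
By Lemma 5(a), $|q\cdot X|\ge r+r'$. We have $X\Gamma^{\le\ell}\subseteq BB\cup(YR)^2BB$, so (B) gives $|Z|\ge r+r'+\ell$.

Let $t'\le t$ be the first time at which $T$ is in $Z$, and let $\tau'$ be the first cut point at or after $t'$. A word of $BB\cup(YR)^2BB$ followed by a word of $BD\cup BDR$ is checked. So $H$ tracks $[t',\tau']$, by Claim 2(2) and (A). There are two cases.

- *$\tau'\ge t$.* Then $\tau'=\tau_1$, and $H$ tracks $[t',\tau_{j+1}]$. By (C), a transducer with at most $k-r'-\ell$ states agrees with the play up to $\tau_{j+1}$. This contradicts Lemma 5(b) for the branch of $p$.
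- *$\tau'<t$.* By (R), $m_{\tau'}$ produces a branch of some weight $r''$ that was stored by time $\tau'$. Its input word is in $B$ and $m_{\tau'}\in K$, so $H$ produces it too. By Lemma 5(a), $r\ge r''$. Up to time $\tau'$, however, the play avoids $Z_0$. Deleting $Z_0$ from $T$, and redirecting transitions into it arbitrarily, gives a transducer that agrees with the play up to $\tau'$. It has at most $k-r-\ell\le k-r''-\ell$ states, which contradicts Lemma 5(b).

This completes the induction, so $H$ tracks $[t,\tau^*]$. Apply (C) to $Z_0$. We obtain a transducer with at most $k-|Z_0|+r\le k$ states that contains a copy of $H$ and reaches $(v_{\tau^*},g_0)$. By Lemma 1 this position is winning, contrary to (1). ∎

By Claims 1 and 3, the controller commits within polynomially many rounds, and by Lemma 3(1) it wins. At the commitment it has already traversed the loop of the winning lasso, so in a reachability game it has visited a target.

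Given the universal words, it only maintains tables and lists of polynomial size and computes lassos. This takes polynomial time. Each required $w_d$ can be found in polynomial space by enumerating words and automata. ∎

**Corollary 2.** *For every integer $\kappa\ge1$, there is a randomized controller without advice that, in every $k$-live game, commits and wins against all $k$-transducers with probability at least $1-\exp(-\kappa)$. It uses time and rounds polynomial in $N+\kappa$ up to the commitment.*

*Proof.* Draw each $w_d$ when it is first needed, with the length given in Lemma 2. The probability that some word is not universal is at most $\sum_{d\ge1}\exp(-d-\kappa)\le\exp(-\kappa)$. If the polynomial time bound is exceeded, commit arbitrarily. ∎

### 4.4 Adapting as quickly as possible

Theorem 1 bounds the horizon that an optimal controller needs to consider.

**Theorem 2.** *Given a reachability game promised to be $k$-live and a deadline $\theta$ in binary, it is PSPACE-complete to decide whether some strategy visits a target within $\theta$ rounds against every $k$-transducer. A strategy with the least worst-case number of rounds can be executed in polynomial space.*

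*Proof.* If $\theta\ge P(N)$, the answer is yes. Otherwise evaluate the game tree to depth $\theta$ by depth-first search. Allow a move of the environment only if the resulting history agrees with some $k$-transducer, which can be checked by enumeration. This takes polynomial space and also yields the least deadline and the moves that meet it.

For hardness we adapt the reduction of [11, Section 3], replacing defeat by delay. Take a formula $\forall x_1\exists y_1\dots\forall x_\nu\exists y_\nu\,\psi$, where $\psi$ has $c$ clauses. Put $k=\nu+1$ and $\theta=1+\nu(c+2)$.

In the opening round the environment must play $\#$. Passes $0,\dots,c+1$ follow, of $\nu$ rounds each. In round $i$ of a pass, the environment must play a pair $(i,x_i)$ with $x_i\in\{0,1\}$, and the system answers with a bit $y_i$. For $1\le j\le c$, the game evaluates clause $j$ on the values of pass $j$. If the clause is false, or if the environment plays $\#$ after the first round of pass 1, the play enters a path that reaches the target after $\theta$ further rounds. Any other violation, or the end of the last pass, leads to the target at once. All plays are winning, so the game is $k$-live.

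If the formula is true, the system follows a winning strategy for it in pass 0 and then repeats the same values. A transducer that obeys the rules through the first round of pass 1 has shown $k$ different labels before that pass, one per state. So it starts pass 1 in the same state as pass 0 and repeats its values. The deadline is met.

If the formula is false, fix a strategy of the system. Choose the $x_i$ against its answers $y_i$ in pass 0 so that $\psi$ is false. Consider the transducer that starts in a state labeled $\#$ and then cycles through states labeled $(i,x_i)$, returning to the initial state if the answer to $(i,x_i)$ differs from $y_i$. During passes $1,\dots,c$, the system either changes an answer or falsifies a clause. Both cause the delay. ∎

## 5 Environments that are eventually bounded

Call a play *eventually $k$-bounded* if, from some round on, it agrees with a $k$-transducer started in that round. The system is not told when this happens. We make no liveness assumption in this section.

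**Theorem 3.** *Given a parity game and $k$, it is co-NP-complete to decide whether the system has a strategy under which all eventually $k$-bounded plays are winning. Hardness holds for reachability games.*

*Proof.* Build a set $W\subseteq V_1$, starting from the empty set. Add a vertex $v$ if it has a *witness*: a $k$-transducer $T$, with initial state $s$, such that every winning path from $(v,s)$ in $G\times T$ visits the current set $W$ after its first position. A witness remains one as $W$ grows, so the final set does not depend on the order of additions. We show that the system has the required strategy if and only if $\iota\notin W$.

Let $\iota\in W$. The environment starts with the witness of $\iota$. Whenever the play reaches a vertex that was added earlier than the one whose witness is in use, it switches to the witness of that vertex. It switches finitely often, so the play is eventually $k$-bounded. After the last switch the play avoids all earlier vertices, so it is not winning.

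Let $\iota\notin W$. For every $v\notin W$ and every state $m$ of every $k$-transducer $T$, some winning path from $(v,m)$ avoids $W$. List all pairs $(t_0,T)$ by increasing $t_0$. At time $t$, after seeing the environment's move, the system conjectures the first pair with $t_0\le t$ such that the play since $t_0$ agrees with $T$. Such a pair exists with $t_0=t$. For each new conjecture, it chooses a winning path that avoids $W$ from the current position of $G\times T$, and follows it while the conjecture stands.

The play never enters $W$. Conjectures only move forward in the list and never pass a pair that is correct forever. In an eventually $k$-bounded play they therefore stabilize, and the play is winning.

A list of at most $n$ vertices with their witnesses certifies $\iota\in W$ and can be checked in polynomial time. So the problem is in co-NP.

For hardness we make the reduction of [11, Theorem 4] cyclic. Take a CNF formula with $k$ variables. The environment must play passes $(1,x_1),\dots,(k,x_k)$ forever, and successive passes evaluate the clauses in cyclic order. A violation or a false clause leads to the target. A satisfying assignment gives a $k$-transducer that avoids the target. Conversely, an eventually $k$-bounded play has a suffix with at most $k$ different moves of the environment. If it avoids the target, this suffix uses one value per variable, and these values satisfy every clause. ∎

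Winning in this strong sense does not imply fast adaptation. In the following games, the system can recover from every experiment on a known list, but all other experiments are fatal.

**Theorem 4.** *For every $\nu\ge2$ and $k=\nu+3$, there is a reachability game of size polynomial in $\nu$ in which the system wins against all eventually $k$-bounded environments, but no strategy visits the target in fewer than $2^\nu$ rounds against all $k$-transducers.*

*Proof.* Let $\Sigma=\{\bot,0,1\}$. The system has letters $\mathsf g_i$ for $0\le i\le\nu$, letters $\mathsf c_{i,0},\mathsf c_{i,1}$ for $0\le i<\nu$, and letters $\mathsf p_j$ for $0\le j\le\nu+1$. It must play a sequence of the following *scripts*, and any departure leads to a losing sink. Here $[\cdot]$ denotes a truth value.

| Script | Required final answer |
|---|---|
| $\mathsf g_i\,\mathsf p_j$ | $[i\ge j]$ |
| $\mathsf g_i\,\mathsf c_{i,0}\,\mathsf p_i$ | $1$ |
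| $\mathsf g_i\,\mathsf c_{i,0}\,\mathsf p_{i+2}$ | $0$ |
| $\mathsf g_i\,\mathsf c_{i,0}\,\mathsf c_{i,1}\,\mathsf p_j$ | $[i+1\ge j]$ |
| $\mathsf g_0\,\mathsf c_{0,x_0}\cdots\mathsf c_{\nu-1,x_{\nu-1}}\,\mathsf p_\nu$ for $x\in\{0,1\}^\nu$ | $0$ |

The environment's first move is unconstrained. It must answer every nonfinal letter of a script with $\bot$, and the final letter as in the table. A wrong answer leads to the target. A game of polynomial size enforces these rules.

From every state $m$ of every $k$-transducer, some script is answered wrongly. Suppose not. By the first row, the states $s_i=m\cdot\mathsf g_i$ are distinct and labeled $\bot$, and the labels 0 and 1 both occur. As $k=\nu+3$, no other state is labeled $\bot$. By the next two rows, $s_i\cdot\mathsf c_{i,0}\in\{s_i,s_{i+1}\}$. If it is $s_i$, the fourth row gives $s_i\cdot\mathsf c_{i,1}=s_{i+1}$. So some script in the last row reaches $s_\nu$ and is answered with 1, a contradiction.

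The system therefore wins by playing all scripts in universal order, over and over. Once the environment follows a $k$-transducer, the next full repetition plays every script from one state.

For the lower bound, define $T_x$ for each $x\in\{0,1\}^\nu$. It has states $s_0,\dots,s_\nu$ labeled $\bot$, with $s_0$ initial, and two states labeled 0 and 1. The letter $\mathsf g_i$ leads from every state to $s_i$. From $s_i$, the letter $\mathsf c_{i,x_i}$ leads to $s_{i+1}$, and $\mathsf p_j$ leads to the state labeled $[i\ge j]$. All other transitions are self-loops.

The only script that $T_x$ answers wrongly is the one for $x$ in the last row. Until that script is played, all its answers are the required ones. A strategy that receives the required answers for fewer than $2^\nu$ rounds leaves some $x$ untried, and it has not reached the target against $T_x$. ∎

## 6 Conclusion

The notion of $k$-transducer liveness was introduced to make experiments on an unknown environment safe. We have shown that it also makes polynomially many rounds of experiments sufficient, with no slack between the liveness parameter and the size of the environment. A hypothesis with a winning plan is either confirmed or refuted by that plan. A hypothesis without one is either refuted by a short test or limits the memory in which the environment can hide its behavior. Theorem 4 shows that it matters that all experiments are available.

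Two questions remain. The nested sweeps give a polynomial of impractical degree. Corollary 1 avoids them when the game is live for slightly more than $2k$ states, and a comparably simple controller for the exact bound would be valuable. Also, our deterministic controller runs in polynomial time only with advice. An explicit polynomial-time construction of universal words would remove this requirement.
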